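# Sure Screening for the Stochastic Discount Factor without the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ding, Li and Zheng (2024) show that the MAXSER regression retains every portfolio in the stochastic discount factor (SDF) and selects nothing outside a small nonrandom set. They need an irrepresentable condition and a sample size cubic in the size of that set. We determine the asymptotic law of the whole MAXSER portfolio. With probability tending to one, it is exactly proportional to the solution of a Gaussian problem with known covariance matrix, and no eigenvalue condition is needed. For well-conditioned idiosyncratic returns, it follows that their conclusion holds with no irrepresentable condition once $s\log N=o(T)$, where $s$ of the $N$ portfolios enter the SDF and $T$ is the sample size. We also find the smallest admissible penalty, including its constant.

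JEL classification: C55, C58, G11, G12

Keywords: Stochastic discount factor; Sure screening; Lasso; Irrepresentable condition; Total variation

## 1 Introduction

The loadings of a linear SDF are proportional to the weights of the mean-variance efficient portfolio. With hundreds of candidate portfolios and a few hundred months of data, most candidates must be discarded before the loadings can be estimated well. Chen, Ding, Li and Zheng (2024, hereafter CDLZ) do this with the MAXSER method of Ao et al. (2019), a Lasso regression of a constant on returns. Let $S$ be the set of portfolios with nonzero loadings and $\widehat S$ the selected set. Their main theorem says that $S\subset\widehat S\subset S_1$ with probability tending to one, with correct signs on $S$, for a small nonrandom set $S_1$.

Two features limit that theorem. First, $S_1$ must satisfy an irrepresentable condition. Even for a banded, well-conditioned covariance matrix, this condition can fail for every set short of the whole universe (Section 3). Second, the proof bounds the error of the sample covariance matrix in norm, which costs several powers of $|S_1|$.

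We instead integrate the sample covariance matrix out. Theorem 1 shows that MAXSER can be coupled exactly with a benchmark problem in which the covariance matrix is known and only the mean is noisy. Theorem 2 deduces a screening result for general covariance matrices. Theorem 3 makes it explicit in terms of the condition number. For eigenvalues bounded away from zero and infinity, and for the smallest admissible penalties, the requirements compare as follows.

| | CDLZ, Theorem 1 | Theorem 3 below |
|---|---|---|
| Irrepresentable condition | required | none |
| Set $S_1$ | assumed to exist | constructed, of size $O(s)$ |
| Sample size | $\lvert S_1\rvert^3\log N=o(T)$ | $s\log N=o(T)$ |
| Penalty | $\gg\lvert S_1\rvert\sqrt{\log N/T}$ | $(1+\epsilon)\lambda_c\asymp\sqrt{\log N/T}$, sharp |
| Nonzero loadings | $\gg\lvert S_1\rvert^{3/2}\sqrt{\log N/T}$ | $\ge C\varrho_j\sqrt{\log N/T}$ |

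Here $\varrho_j=O(\sqrt s)$, and $\varrho_j=O(1)$ if the rows of the precision matrix have bounded $\ell_1$ norm. Corollary 1 treats the setting of CDLZ, where the condition number is unrestricted. Corollary 2 shows that refitting on $\widehat S$ with the same data attains the oracle rate $s/T$.

This paper belongs to the literature on sparse SDFs, which includes Kozak et al. (2020) and the study of Lasso screening and refitting by Uematsu and Tanaka (2026). A later version of CDLZ circulates as Chen et al. (2026). Our comparisons refer to the September 2024 text.

The paper also relates to work on Lasso selection. Under the irrepresentable condition of Zhao and Yu (2006), a sample size of order $s\log N$ suffices in regression (Wainwright, 2009) and in discriminant analysis (Kolar and Liu, 2015). Without that condition, Zhang and Huang (2008) and Meinshausen and Yu (2009) bound the size and the error of the selected model, but do not confine it to a small nonrandom set. Accordingly, the refitting bound of Belloni and Chernozhukov (2013) pays a factor $\log N$ for each wrongly selected variable. Zhao et al. (2021) obtain a nonrandom selected set under separation conditions on the noiseless Lasso. We need no separation.

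A third strand compares the Lasso under a Gaussian design with a known-covariance problem. Bayati and Montanari (2012) and Celentano et al. (2023) treat $N\asymp T$. Javanmard and Montanari (2018), Bellec and Kuchibhotla (2019) and Bellec and Zhang (2022) give expansions and normal approximations in sparse models. These results restrict the covariance matrix and leave a remainder term. To our knowledge, an approximation of all $N$ coordinates in total variation is new.

Several ingredients are borrowed. The change of variables to the estimator and its subgradient is due to Zhou (2014). Averaging its Jacobian over the design follows the Kac–Rice method (see Maillard et al., 2020). Our equations (2.7) are a version of the state evolution equations of Bayati and Montanari (2012). Gaussian concentration was applied to penalized least squares by Bellec and Tsybakov (2017).

Section 2 gives the theory, Section 3 examines its sharpness, and Section 4 concludes. Appendix A contains the proofs.

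We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\|b\|_\Sigma^2=b^\top\Sigma b$. The $j$th unit vector is $e_j$, and $C$ denotes a constant that may change between lines. All parameters may depend on $T$, and limits are taken as $T\to\infty$.

## 2 Methodology and theory

### 2.1 SDF loadings and MAXSER

The excess returns of $N$ portfolios follow
$$R_t=\beta f_t+U_t,\qquad t=1,\dots,T,$$
where $f_t$ contains $K$ traded factors.

**Assumption 1** *The sequences $f_t\overset{i.i.d.}{\sim}N(\mu_f,\Sigma_f)$ and $U_t\overset{i.i.d.}{\sim}N(\alpha,\Sigma)$ are independent, and $\Sigma_f$ and $\Sigma$ are nonsingular. The number $K$ is fixed and $\log N=o(T)$.*

Put $\Omega=\Sigma^{-1}$, $\theta_u=\alpha^\top\Omega\alpha$ and $\theta_f=\mu_f^\top\Sigma_f^{-1}\mu_f$. The SDF loadings on $R_t$ are $b^0=\Omega\alpha$, with support $S$ of size $s$. The population regression of the constant $1$ on $U_t$ has coefficient $\omega^0=b^0/(1+\theta_u)$.

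**Assumption 2** *$\max_j\Sigma_{jj}\le1$, and for a constant $M$, $\theta_f\le M$ and $1/M\le\theta_u\le M$.*

The first bound fixes the unit of returns. CDLZ do not state the bound on $\theta_f$ or the lower bound on $\theta_u$. The latter says that the candidates add something to the factors.

Let $\widehat\beta$ be the least squares slope in the regression of $R_t$ on $f_t$ with an intercept, and let $\widehat U_t=R_t-\widehat\beta f_t$. The MAXSER weights and the scaled pricing errors are
$$\widehat\omega=\operatorname*{argmin}_\omega\ \frac1T\sum_{t=1}^T(1-\omega^\top\widehat U_t)^2+2\lambda\|\omega\|_1,\qquad \widehat z=\frac1{\lambda T}\sum_{t=1}^T(1-\widehat\omega^\top\widehat U_t)\widehat U_t. \tag{2.1}$$
Thus $\|\widehat z\|_\infty\le1$, and $\widehat z_j=\operatorname{sign}(\widehat\omega_j)$ on the support $\widehat S$ of $\widehat\omega$. The conclusion of Theorem 1 of CDLZ is
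$$P\big(\operatorname{sign}(\widehat\omega_j)=\operatorname{sign}(b^0_j)\text{ for all }j\in S\cup S_1^c\big)\to1. \tag{2.2}$$
Their rate conditions are written for the penalty of the unaveraged sum of squares. We quote them on the scale of (2.1).

**Assumption 3** *The penalty $\lambda>0$ is nonrandom and $\lambda\|b^0\|_1\to0$.*

This does not require exact sparsity. If $\|\Omega\|=O(1)$ and $\lambda\asymp\sqrt{\log N/T}$, it follows from $s\log N=o(T)$.

### 2.2 A benchmark with known covariance

For $\xi\in\mathbb R^N$ and $\tau,\ell>0$, define
$$b(\xi;\tau,\ell)=\operatorname*{argmin}_b\ \tfrac12b^\top\Sigma b-\big(\alpha+\tau T^{-1/2}\Sigma^{1/2}\xi\big)^\top b+\ell\|b\|_1. \tag{2.3}$$
The solution is characterized by a subgradient $z=z(\xi;\tau,\ell)$ of $\|\cdot\|_1$ at $b$ satisfying
$$\Sigma b+\ell z=\alpha+\tau T^{-1/2}\Sigma^{1/2}\xi. \tag{2.4}$$
Let $k$ be the number of nonzero entries of $b$. Expectations of benchmark quantities are taken over $\xi\sim N(0,I_N)$. Set
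$$\tau_0=\sqrt{1+\theta_f+\theta_u},\qquad \ell_0=(1+\theta_u)\lambda,\qquad \lambda_c=\frac{\tau_0}{1+\theta_u}\sqrt{\frac{2\log N}{T}}. \tag{2.5}$$

**Assumption 4** *For some fixed $\delta\in(0,1)$, with $\mathcal N=\{(\tau,\ell):|\tau/\tau_0-1|\le\delta,\ |\ell/\ell_0-1|\le\delta\}$,*
$$\sup_{\mathcal N}E\big[k\log(eN/k)\big]=o(T). \tag{2.6}$$

Assumption 4 asks that the benchmark not hold too many portfolios. Let $\kappa=\|\Sigma\|\|\Omega\|$, which may diverge.

**Proposition 1** *Under Assumptions 1–3, each of the following implies Assumption 4:*

*(i) $N=o(T)$;*

*(ii) $N\to\infty$, $\lambda\ge2\lambda_c$ and $\|b^0\|_1(\log N)^{3/2}=o(\sqrt T)$;*

*(iii) $N\to\infty$, $\liminf\lambda/\lambda_c>1$ and $\kappa s\log N=o(T)$.*

Cases (i) and (ii) allow arbitrary correlations, including omitted pervasive factors and near collinearity.

The proof is in Appendix A.2.

### 2.3 Asymptotic law of MAXSER

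We calibrate the benchmark by the equations
$$\tau_*^2=1+\theta_f+E\|b_*\|_\Sigma^2,\qquad \ell_*=\lambda\Big(1+E\|b_*\|_\Sigma^2+\frac{\ell_*E\|b_*\|_1}{1-Ek_*/T}\Big), \tag{2.7}$$
where $b_*$, $z_*$ and $k_*$ are evaluated at $(\xi;\tau_*,\ell_*)$.

**Theorem 1** *Under Assumptions 1–4, for large $T$, (2.7) has a solution with $\tau_*/\tau_0\to1$ and $\ell_*/\ell_0\to1$. On an extension of the probability space there are a vector $\xi\sim N(0,I_N)$ and positive random variables $\tilde t$, $\tilde\tau=\tau_*(1+O_p(T^{-1/2}))$ and $\tilde\ell=\ell_*(1+O_p(T^{-1/2}))$ such that*
$$P\Big(\tilde t\,\widehat\omega=b(\xi;\tilde\tau,\tilde\ell)\ \text{ and }\ \widehat z=z(\xi;\tilde\tau,\tilde\ell)\Big)\to1. \tag{2.8}$$
*Moreover,*
$$\|\tilde t\,\widehat\omega-b_*\|_\Sigma+\lambda\|\widehat z-z_*\|_\infty=o_p(T^{-1/2}). \tag{2.9}$$

The equalities in (2.8) are exact, so they cover the selected set and all signs. The scalars $\tilde\tau$ and $\tilde\ell$ may depend on $\xi$. By (2.9), replacing them with constants changes the whole vector by less than the sampling error of one coordinate. To first order, estimating $\Sigma$ and $\beta$ multiplies the variance of the estimated mean by $1+\theta_f+\theta_u$.

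The proof is in Appendix A.1.

### 2.4 Sure screening without the irrepresentable condition

Fix $\epsilon>0$ and define the nonrandom objects
$$\bar z=Ez_*,\qquad S_1=\big\{j:|\bar z_j|\ge1-(1+\epsilon)\lambda_c/\lambda\big\}. \tag{2.10}$$

**Theorem 2** *Under Assumptions 1–4 with $N\to\infty$, $P(\widehat S\subset S_1)\to1$. If in addition*
$$|\omega^0_j|\ge(1+\epsilon)\Big(\lambda|(\Omega\bar z)_j|+\lambda_c\sqrt{\Omega_{jj}}\Big)\quad\text{for all }j\in S,$$
*then (2.2) holds.*

The next theorem is our main screening result. It bounds the size of $S_1$ and puts the signal condition in primitive terms. Let
$$\varrho_j=\min\big\{\|\Omega e_j\|_1,\ \sqrt s\,\|\Omega\|\big\}.$$

**Theorem 3** *Let Assumptions 1–3 hold with $N\to\infty$, $\kappa s\log N=o(T)$ and $\lambda\ge(1+2\epsilon)\lambda_c$. Then $P(\widehat S\subset S_1)\to1$ and*
$$|S_1|\le(1+o(1))\,\frac{(\kappa+1)^2}{4\kappa}\cdot\frac{s}{\big(1-(1+\epsilon)\lambda_c/\lambda\big)^2}. \tag{2.11}$$
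*If in addition*
$$|\omega^0_j|\ge(1+2\epsilon)\Big(\lambda\varrho_j+\lambda_c\sqrt{\Omega_{jj}}\Big)\quad\text{for all }j\in S, \tag{2.12}$$
*then (2.2) holds.*

Without irrepresentability, MAXSER may select redundant portfolios. Theorem 3 says that they all come from a list of $O(\kappa s)$ portfolios that does not depend on the sample. This part needs no lower bound on the nonzero loadings.

The proofs of both theorems are in Appendix A.2.

We now return to the setting of CDLZ. For $D\supset S$, let $\Gamma_D=\Sigma_{D^cD}\Sigma_{DD}^{-1}$. Since $\alpha_{D^c}=\Gamma_D\alpha_D$, the matrix in their Assumption 5 equals $\Gamma_D$. By convexity, their irrepresentable condition gives
$$\|\Gamma_Dz\|_\infty\le1-\eta\quad\text{whenever }\|z\|_\infty\le1\text{ and }z_S=\operatorname{sign}(b^0_S). \tag{2.13}$$

**Corollary 1** *Let Assumptions 1–3 hold with $N\to\infty$. Suppose that a nonrandom $D\supset S$ satisfies (2.13), $|D|=o(T)$, $\eta\lambda\ge(1+\epsilon)\lambda_c$, and*
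$$|\omega^0_j|\ge(1+\epsilon)\Big(\lambda\|\Sigma_{DD}^{-1}e_j\|_1+\lambda_c\sqrt{(\Sigma_{DD}^{-1})_{jj}}\Big)\quad\text{for all }j\in S.$$
*Then (2.2) holds with $D$ in place of $S_1$.*

CDLZ assume $\|\Sigma_{DD}^{-1}\|=O(1)$, $|D|^3\log N=o(T)$, $\lambda\gg|D|\lambda_c$ and $\min_{j\in S}|\omega^0_j|\gg\lambda\sqrt{|D|}$. Under Assumption 2, these imply Assumption 3 and the rate conditions of Corollary 1. So when Assumption 2 holds and $N\to\infty$, the corollary contains their theorem. For $D=S$, comparable rates are known from Wainwright (2009) and Kolar and Liu (2015).

The proof is in Appendix A.3.

### 2.5 Estimation of SDF loadings after screening

Let $\widehat\alpha$ and $\widehat\Sigma$ be the sample mean and covariance matrix of $\widehat U_t$, with divisor $T$. Let $\check b$ equal $\widehat\Sigma_{\widehat S\widehat S}^{-1}\widehat\alpha_{\widehat S}$ on $\widehat S$ and zero elsewhere. The same observations are used for screening and for estimation.

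**Corollary 2** *Under the conditions of Theorem 3, including (2.12),*
$$\theta_u-\frac{(\alpha^\top\check b)^2}{\|\check b\|_\Sigma^2}\ \le\ \|\check b-b^0\|_\Sigma^2=O_p\Big(\frac{\kappa s}{T}\Big).$$

For bounded $\kappa$, the bound on the loss in squared Sharpe ratio has no factor $\log N$. It is the rate available to an investor who knows $S$, although $\widehat S$ may contain of order $s$ redundant portfolios.

The proof is in Appendix A.3.

## 3 Sharpness of the conditions

We first give an example covered by Theorem 3 in which the irrepresentable condition fails for every proper subset. Split the portfolios into $s$ independent blocks. Within a block, let
$$\sqrt3\,(U_i-\alpha_i)=\varepsilon_i+1.2\,\varepsilon_{i-1}+0.36\,\varepsilon_{i-2},\qquad i\ge1,$$
where the $\varepsilon_i$, $i\ge1$, are independent standard normal and $\varepsilon_0=\varepsilon_{-1}=0$. Let $S$ consist of the first portfolio of each block. The filter is $(I+0.6B)^2$, with $B$ the shift matrix, so $\kappa$ and $\max_j\varrho_j$ are bounded.

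Take any proper subset $D\supset S$, and let $j$ be the first index missing from $D$ in some block. Then $\varepsilon_{j-1}$ is a linear combination of centered returns in $D$. It is therefore uncorrelated with the residual of $U_j$ on $U_D$, which gives
$$1.2=(\Gamma_D)_{j,j-1}+0.36\,(\Gamma_D)_{j,j+1},$$
where an absent coefficient is zero. Row $j$ of $\Gamma_D$ thus has $\ell_1$ norm at least $1.2$. It is supported in one block, where only one sign is prescribed, so (2.13) fails. Theorem 3 still applies, with $s$ as large as $o(T/\log N)$ and smallest loadings of order $\sqrt{\log N/T}$.

The next result shows that the constants in Theorem 3 cannot be lowered in general.

**Proposition 2** *Let Assumptions 1–3 hold with $N\to\infty$, and fix $\epsilon\in(0,1)$.*

*(i) If $\Sigma_{jj}=1$ for all $j$, $\|\Sigma\|=O(1)$ and $\lambda\le(1-\epsilon)\lambda_c$, then $P(\widehat S\subset D)\to0$ for every nonrandom $D\supset S$ with $|D|=o(\min\{N,T\})$.*

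*(ii) For each fixed $\kappa>1$, there are models satisfying all conditions of Theorem 3, with $\lambda/\lambda_c\to\infty$, in which $P\big(|\widehat S|\ge(1-\epsilon)s(\kappa+1)^2/(4\kappa)\big)\to1$.*

*(iii) Assume the conditions of Theorem 3 other than (2.12). Let $j\in S$ satisfy $\Omega_{ji}b^0_ib^0_j>0$ whenever $\Omega_{ji}\ne0$. If $|\omega^0_j|\le(1-\epsilon)\lambda\varrho_j$, then the probability that all signs on $S$ are correct tends to zero.*

The proof is in Appendix A.4.

## 4 Conclusions

MAXSER behaves like a penalized mean-variance problem with known covariance matrix and an inflated error in the mean. For well-conditioned idiosyncratic returns, this removes the irrepresentable condition from the sure screening theorem of CDLZ and reduces the sample size requirement to $s\log N=o(T)$. It also identifies $\lambda_c$ as the critical penalty. Like their theorem, our results concern independent Gaussian returns and a nonrandom penalty.

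## Appendix A Proofs

We use three standard facts about $\xi\sim N(0,I_N)$.

- A locally Lipschitz function $F$ satisfies the Poincaré inequality $\operatorname{Var}F\le E\|\nabla F\|^2$.
- An $L$-Lipschitz function satisfies $P(|F-EF|\ge t)\le2e^{-t^2/(2L^2)}$.
- A Lipschitz map $G:\mathbb R^N\to\mathbb R^N$ satisfies the first- and second-order Stein identities (Bellec and Zhang, 2021):
$$E\,\xi^\top G=E\operatorname{div}G,\qquad E(\xi^\top G-\operatorname{div}G)^2=E\|G\|^2+E\operatorname{tr}\big((\nabla G)^2\big). \tag{A.1}$$

We write $\phi_i(\cdot\,;\sigma^2)$ for the $N(0,\sigma^2I_i)$ density, $\psi_i$ for the density of $\chi_i^2/T$, and $\gamma_i(\zeta)=T^i\zeta^{i-1}e^{-T\zeta}/(i-1)!$ for the gamma density.

### A.1 Proof of Theorem 1

We bound the density of MAXSER from below by the benchmark density times an explicit weight. We then show that this lower bound carries almost all of the mass.

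**Step 1. Reduction.** Let $\bar f$ and $\widehat\Sigma_f$ be the sample mean and covariance matrix of the factors, with divisor $T$. Put
$$n=T-K-1,\qquad c=1+\bar f^\top\widehat\Sigma_f^{-1}\bar f,\qquad c_0=1+\theta_f.$$
Then $c\ge1$ and $c=c_0+O_p(T^{-1/2})$. Given the factors, normal regression theory gives
$$\widehat\alpha\sim N(\alpha,c\Sigma/T),\qquad \widehat\Sigma=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/T,$$
where $Z$ is an $n\times N$ standard Gaussian matrix independent of $\widehat\alpha$.

The loss in (2.1) equals $(1-\widehat\alpha^\top\omega)^2+\omega^\top\widehat\Sigma\omega$. This is a least squares loss whose $(n+1)\times N$ design has a density. The Lasso solution for such a design is almost surely unique (Tibshirani, 2013, Lemma 4).

With $\widehat a=1-\widehat\alpha^\top\widehat\omega$, the optimality condition is $\widehat a\widehat\alpha-\widehat\Sigma\widehat\omega=\lambda\widehat z$. Multiplying by $\widehat\omega^\top$ gives $\widehat a(1-\widehat a)=\widehat\omega^\top\widehat\Sigma\widehat\omega+\lambda\|\widehat\omega\|_1$, so $\widehat a>0$. Set $\widehat b=\widehat\omega/\widehat a$, $\widehat V=\widehat b^\top\widehat\Sigma\widehat b$ and $\widehat\ell=\lambda/\widehat a$. Then
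$$\widehat\alpha=\widehat\Sigma\widehat b+\widehat\ell\,\widehat z,\qquad \widehat\ell=\frac{\lambda(1+\widehat V)}{1-\lambda\|\widehat b\|_1}. \tag{A.2}$$
Conversely, suppose that a vector $\widehat b$ with $\lambda\|\widehat b\|_1<1$ and a subgradient $\widehat z$ at $\widehat b$ satisfy (A.2). Then $1+\widehat\alpha^\top\widehat b=\widehat\ell/\lambda$, and $\lambda\widehat b/\widehat\ell$ solves (2.1).

A *cell* is the set of pairs $(b,z)$ in which $b$ has a given support $J$ and given signs, $z_J=\operatorname{sign}(b_J)$, and $\|z_{J^c}\|_\infty<1$. Densities refer to the measure $db_J\,dz_{J^c}$ on the union of the cells. Write $k=|J|$, $x=\Sigma^{1/2}b$ and $x^0=\Sigma^{1/2}b^0$, so that $\|x^0\|^2=\theta_u$. By (2.4), the benchmark pair has density
$$p_{\tau,\ell}(b,z)=\ell^{N-k}\frac{\det\Sigma_{JJ}}{(\det\Sigma)^{1/2}}\ \phi_N\big(x+\ell\Sigma^{-1/2}z-x^0;\ \tau^2/T\big). \tag{A.3}$$

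**Step 2. A finite-sample density bound.**

**Lemma A.1** *Let $Q\sim\chi^2_{n+1}/T$ be independent of the data, and put $\widehat\zeta=(Q\widehat V)^{1/2}/\|\widehat b\|_\Sigma$ when $\widehat b\neq0$. Given the factors, the law of $(\widehat\zeta\,\widehat b,\widehat z,\widehat V,\widehat\zeta)$ dominates the measure with density $p_{\tau,\ell}(b,z)H(b,z,V,\zeta)$ on $\{1\le k\le n,\ V>0,\ \zeta>\lambda\|b\|_1\}$. Here*
$$\tau=\sqrt{c+V},\qquad \ell=\frac{\lambda(1+V)}{1-\lambda\|b\|_1/\zeta}, \tag{A.4}$$
*the vector $\xi$ is determined by (2.4), $Q$ takes the value $\|x\|^2/V$, and*
$$H=\frac\zeta V\ \gamma_{n-k+1}(\zeta)\ \phi_1\Big(Q-\frac{x^\top\xi}{\tau\sqrt T}-\zeta;\ \frac{cQ}{T\tau^2}\Big).$$

*Proof.* Fix $Z$. On a cell with $1\le k\le n$, restricted to $\lambda\|\widehat b\|_1<1$, (A.2) expresses $\widehat\alpha$ as a smooth function of $(\widehat b_J,z_{J^c})$. Write $\ell=\widehat\ell$. The Jacobian matrix is block triangular, and its determinant is
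$$\ell^{N-k}\det\widehat\Sigma_{JJ}\Big(1+\frac{2\lambda\|\widehat b\|_1+\lambda\ell\,z_J^\top\widehat\Sigma_{JJ}^{-1}z_J}{1-\lambda\|\widehat b\|_1}\Big)\ \ge\ \ell^{N-k}\det\widehat\Sigma_{JJ}.$$
By uniqueness, almost every $\widehat\alpha$ has at most one preimage in all the cells together. The conditional law of $(\widehat b,\widehat z)$ therefore has density at least
$$\ell^{N-k}\det\widehat\Sigma_{JJ}\,(\det\Sigma)^{-1/2}\,\phi_N\big(\Sigma^{-1/2}\widehat\Sigma\widehat b+m;\ c/T\big),\qquad m=\ell\Sigma^{-1/2}z-x^0.$$

By Fubini's theorem, we may now fix the point $(\widehat b,z)$ and average over $Z$. Write $\Sigma^{1/2}\widehat b=rq$ with $r>0$ and $\|q\|=1$. Let $\rho=\|Zq\|^2/T$, which has density $\psi_n$. Then $V=\rho r^2$, so $\ell$ and $m$ depend on $Z$ only through $\rho$.

Extend $q$ to an orthonormal basis of the span of $\{\Sigma^{1/2}e_j:j\in J\}$. Split $Z(I-qq^\top)$ into its parts along $Zq$ and orthogonal to $Zq$. This gives
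$$\Sigma^{-1/2}\widehat\Sigma\widehat b=r\rho q+r\sqrt{\rho/T}\,g,\qquad \det\widehat\Sigma_{JJ}=\rho\,\det\Sigma_{JJ}\,\det(W/T).$$
Here $g$ is standard normal on $q^\perp$, $W$ is Wishart with $n-1$ degrees of freedom and scale $I_{k-1}$, and $\rho,g,W$ are independent.

We have $E\det W=(n-1)!/(n-k)!$. Averaging over $g$ raises the variance on $q^\perp$ from $c/T$ to $\tau^2/T$. Hence $(\widehat b,\widehat z,\rho,Q)$ has density at least
$$\ell^{N-k}\frac{\det\Sigma_{JJ}}{(\det\Sigma)^{1/2}}\,\frac{(n-1)!}{(n-k)!\,T^{k-1}}\,\rho\,\psi_n(\rho)\psi_{n+1}(Q)\,\phi_{N-1}(m_\perp;\tau^2/T)\,\phi_1(\rho r+q^\top m;c/T),$$
where $m_\perp$ is the component of $m$ in $q^\perp$.

Change variables from $(\rho,Q)$ to $V=\rho r^2$ and $\zeta=\sqrt{\rho Q}$, and then from $\widehat b$ to $b=\zeta\widehat b$. The density is multiplied by $(2\zeta/V)\zeta^{-k}$. Put $A=\zeta r+q^\top m=\tau q^\top\xi/\sqrt T$. Dividing by (A.3) leaves
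$$\frac{2\zeta^{1-k}}V\,\frac{(n-1)!}{(n-k)!\,T^{k-1}}\,\rho\,\psi_n(\rho)\psi_{n+1}(Q)\,\frac{\phi_1\big(A-(\zeta-\rho)r;\,c/T\big)}{\phi_1(A;\,\tau^2/T)}. \tag{A.5}$$
The duplication formula for the gamma function gives
$$\rho\,\psi_n(\rho)\psi_{n+1}(Q)=\frac{T^n\zeta^n}{2(n-1)!}\sqrt{\frac T{2\pi Q}}\ e^{-T(\rho+Q)/2}.$$
Completing the square, with $\tau^2=c+\rho r^2$ and $\zeta^2=\rho Q$, gives
$$\rho+Q+\frac{(A-(\zeta-\rho)r)^2}c-\frac{A^2}{\tau^2}=2\zeta+\frac{\tau^2}{cQ}\Big(Q-\frac{\zeta rA}{\tau^2}-\zeta\Big)^2.$$
Since $\zeta rA/\tau^2=x^\top\xi/(\tau\sqrt T)$, expression (A.5) equals $H$. □

**Step 3. Properties of the benchmark.** For a solution of (2.7), put
$$v_*=E\|x_*\|^2,\qquad \zeta_*=1-Ek_*/T,\qquad d_*=\lambda E\|b_*\|_1/\zeta_*.$$
Then (2.7) reads $\tau_*^2=c_0+v_*$ and $\ell_*=\lambda(1+v_*)/(1-d_*)$. Let $\mathcal W_L$ be the window $|\tau-\tau_*|\le L/\sqrt T$, $|\ell-\ell_*|\le L\lambda/\sqrt T$.

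**Lemma A.2** *For large $T$, (2.7) has a solution with $v_*-\theta_u\to0$, $d_*\to0$ and $\zeta_*\to1$. For $\xi\sim N(0,I_N)$ and fixed $L$, the following hold.*

*(i) Uniformly over $\mathcal W_L$,*
$$\|x-x_*\|+T^{-1/2}|\xi^\top(x-x_*)|+\lambda\big|\|b\|_1-\|b_*\|_1\big|=o_p(T^{-1/2}).$$

*(ii) Along any nonrandom sequence in $\mathcal W_L$,*
$$k=T(1-\zeta_*)+o_p(\sqrt T),\qquad \lambda\|b\|_1=d_*\zeta_*+o_p(T^{-1/2}).$$

*(iii) We have $\|x_*\|^2=\theta_u+o_p(1)$, $x_*^\top\xi=o_p(\sqrt T)$, and*
$$Y:=\sqrt T\Big(\frac{\|x_*\|^2}{v_*}-\frac{x_*^\top\xi}{\tau_*\sqrt T}-\zeta_*\Big)=O_p(1).$$

*Proof.* The vector $x$ is the image of $x^0+\tau\xi/\sqrt T$ under a proximal map. Therefore
$$x\ \text{ and }\ \ell\Sigma^{-1/2}z\ \text{ are }(\tau/\sqrt T)\text{-Lipschitz in }\xi. \tag{A.6}$$
Put $h=x-x^0$. Let $\Pi$ be the orthogonal projection onto the span of $\{\Sigma^{1/2}e_j:j\in J\}$, and let $w=\Pi\Sigma^{-1/2}z$. The vector $w$ depends only on the cell. For fixed $(\tau,\ell)$ and almost every $\xi$, the cell is locally constant in $(\xi,\tau,\ell)$, and
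$$x=\Pi(x^0+\tau\xi/\sqrt T)-\ell w,\qquad \|b\|_1=w^\top x,\qquad \ell w=\Pi(\tau\xi/\sqrt T-h). \tag{A.7}$$
In particular $\nabla_\xi x=\tau\Pi/\sqrt T$, and (A.1) gives
$$E\,\xi^\top h=\tau Ek/\sqrt T. \tag{A.8}$$
Comparing the objective in (2.3) at $b$ and at $b^0$ gives
$$\tfrac12\|h\|^2+\ell\|b\|_1\le\ell\|b^0\|_1+\tau\xi^\top h/\sqrt T. \tag{A.9}$$

A fixed projection $\Pi'$ of rank $i$ satisfies $E\exp(\|\Pi'\xi\|^2/4)=2^{i/2}$, and there are at most $(eN/i)^i$ supports of size $i$. Summing over supports,
$$E\exp\big\{\|\Pi\xi\|^2/4-2k\log(eN/k)\big\}\le\sum_{i\ge0}(\sqrt2/e)^i<3.$$
Jensen's inequality and Assumption 4 give $E\|\Pi\xi\|^2=o(T)$. Combining this with (A.7)–(A.9) and Assumption 3,
$$\sup_{\mathcal N}E\Big[\frac kT+\frac{\|\Pi\xi\|^2}T+\|h\|^2+\lambda\|b\|_1+\lambda^2\|w\|^2\Big]\to0. \tag{A.10}$$

For a small fixed $\delta'$, consider the rectangle $|v-\theta_u|\le\delta'$, $0\le d\le\delta'$. Evaluate the benchmark at $\tau=\sqrt{c_0+v}$ and $\ell=\lambda(1+v)/(1-d)$, and map $(v,d)$ to
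$$\Big(E\|x\|^2,\ \frac{\lambda E\|b\|_1}{1-Ek/T}\Big).$$
This map is continuous; for $Ek$ this follows from (A.8). By (A.10), its values are uniformly within $o(1)$ of $(\theta_u,0)$. Brouwer's theorem gives the required solution.

For (i), let $\Phi(\tau,\ell)$ be minus the minimum in (2.3). It is convex, with piecewise linear continuous gradient $(\xi^\top x/\sqrt T,\,-\|b\|_1)$. Let $\mathcal B$ be $\Phi$ minus its tangent plane at $(\tau_*,\ell_*)$. Strong convexity of the objective gives $\mathcal B\ge\|x-x_*\|^2/2$.

By (A.7), the second derivative of $\Phi$ in a direction $(\dot\tau,\dot\ell)$ is $\|\dot\tau\,\Pi\xi/\sqrt T-\dot\ell w\|^2$. Taylor's formula, Fubini's theorem and (A.10) give $E\mathcal B=o(1/T)$ at the four corners of $\mathcal W_{2L}$. By convexity, $\sup_{\mathcal W_{2L}}\mathcal B=o_p(1/T)$. Since $\mathcal B$ is convex and nonnegative, both $\partial_\tau\mathcal B$ and $\lambda\,\partial_\ell\mathcal B$ are then $o_p(T^{-1/2})$ uniformly on $\mathcal W_L$. This proves (i).

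For (ii), the Poincaré inequality, (A.1) and (A.10) give, uniformly on $\mathcal N$,
$$\begin{aligned}
\operatorname{Var}(\lambda\|b\|_1)&\le\tau^2\lambda^2E\|w\|^2/T=o(1/T),\\
\operatorname{Var}(\xi^\top h)&\le E\|h+\tau\Pi\xi/\sqrt T\|^2=o(1),\\
E\big(\sqrt T\xi^\top h/\tau-k\big)^2&=T\,E\|h\|^2/\tau^2+Ek=o(T).
\end{aligned}$$
The first line and (i) give the claim on $\|b\|_1$. The other two lines, (i) and (A.8) give $k=(\tau_*/\tau)Ek_*+o_p(\sqrt T)$. This equals $Ek_*+o_p(\sqrt T)$ because $Ek_*=o(T)$.

For (iii), the first claim follows from (A.10). The variable $x_*^\top\xi=x^{0\top}\xi+h_*^\top\xi$ has mean $o(\sqrt T)$ and bounded variance. Finally, $EY=0$ by (A.8), and $\operatorname{Var}\|x_*\|^2\le4\tau_*^2v_*/T$. □

**Step 4. Matching the two laws.** Condition on the factors, and consider any sequence $c\ge1$ with $c=c_0+O(T^{-1/2})$. The penalty in (A.4) depends on $b$. We remove this dependence by a rescaling.

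For $v>0$, let
$$\tau_v=\sqrt{c+v},\qquad \ell_v=\frac{\lambda(1+v)}{1-d_*}.$$
For a point $(b,z,v,\zeta)$, put $d=\lambda\|b\|_1/\zeta$, and let $\mu=\mu(v,d)$ be the unique positive root of
$$\frac{1+v}{1-d_*}\Big(\frac1\mu-d\Big)+\frac{c-1}{\mu^2}=c+v. \tag{A.11}$$
Then $\mu(v,d_*)=1$. For $(v,d)$ near $(v_*,d_*)$, implicit differentiation gives
$$|\mu-1|+|\partial_v\mu|\le C|d-d_*|,\qquad |\partial_d\mu|\le C. \tag{A.12}$$

Where $V=\mu^2\tau_v^2-c$ is positive, define
$$\mathcal M(b,z,v,\zeta)=(\mu b,\,z,\,V,\,\zeta).$$
By (A.11), $\mu d<1$, and the parameters (A.4) at the image point are $(\mu\tau_v,\mu\ell_v)$. The ratio $\tau_v/\ell_v$ is strictly decreasing in $v$, since $c\ge1$. The image therefore determines $v$ and then $\mu$, so $\mathcal M$ is injective.

In the variables $(b_J,v)$, the derivative of $\mathcal M$ is a diagonal matrix plus a matrix of rank one. The absolute Jacobian is $\mu^k\mathcal J$, where
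$$\mathcal J=\mu\,\big|\mu+d\,\partial_d\mu+2\tau_v^2\,\partial_v\mu\big|.$$
Let $\xi$ correspond to $(b,z)$ through (2.4) with parameters $(\tau_v,\ell_v)$. By (A.3),
$$\frac{\mu^kp_{\mu\tau_v,\mu\ell_v}(\mu b,z)}{p_{\tau_v,\ell_v}(b,z)}=\frac{\phi_N(\xi^+;1)}{\phi_N(\xi;1)},\qquad \xi^+=\xi+\frac{\sqrt T(1-1/\mu)}{\tau_v}\,x^0.$$

Define $(b^\circ,\widehat z,\widehat v,\widehat\zeta)=\mathcal M^{-1}(\widehat\zeta\,\widehat b,\widehat z,\widehat V,\widehat\zeta)$. Let $\widehat\xi$ correspond to $(b^\circ,\widehat z)$ with parameters $(\tau_{\widehat v},\ell_{\widehat v})$. If the preimage does not exist, assign these variables a separate failure value. By Lemma A.1, the law of $(\widehat\xi,\widehat v,\widehat\zeta)$ dominates the measure with density
$$\phi_N(\xi;1)\,\Lambda(\xi,v,\zeta),\qquad \Lambda=\frac{\phi_N(\xi^+;1)}{\phi_N(\xi;1)}\ \mathcal J\cdot(H\circ\mathcal M).$$
Here $(b,z)$ is the benchmark pair at $(\xi;\tau_v,\ell_v)$, and $\Lambda=0$ unless $1\le k\le n$ and $V>0$.

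Fix real numbers $y$ and $u$. Put $v=v_*+y/\sqrt T$ and $\zeta=\zeta_*+u/\sqrt T$, and draw $\xi\sim N(0,I_N)$. The pair $(\tau_v,\ell_v)$ is nonrandom and lies in some $\mathcal W_L$. We evaluate the factors of $\Lambda$ in turn.

First, Lemma A.2(ii) and $d_*\to0$ give $d=d_*+o_p(T^{-1/2})$. By (A.12),
$$\mu=1+o_p(T^{-1/2}),\qquad V=v+o_p(T^{-1/2}),\qquad \mathcal J=1+o_p(1).$$
The difference $\xi^+-\xi$ is an $o_p(1)$ multiple of the fixed bounded vector $x^0$. Hence the ratio of normal densities is $1+o_p(1)$. Lemma A.2 also shows that $1\le k\le n$ and $V>0$ with probability tending to one.

Second, Lemma A.2(ii) gives $(n-k+1)/T=1+o_p(1)$ and $T\zeta-(n-k+1)=u\sqrt T+o_p(\sqrt T)$. By Stirling's formula,
$$T^{-1/2}\gamma_{n-k+1}(\zeta)=\phi_1(u;1)+o_p(1).$$

Third, Lemma A.2(i) and (iii) show that the argument of $\phi_1$ in $H\circ\mathcal M$ is
$$\frac{\mu^2\|x\|^2}V-\frac{x^\top\xi^+}{\tau_v\sqrt T}-\zeta=\frac{Y-y/\theta_u-u+o_p(1)}{\sqrt T}.$$
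Its variance parameter is $(c_0/\tau_0^2+o_p(1))/T$.

Altogether, for each fixed $(y,u)$,
$$\Lambda/T=\pi(y,u\mid\xi)+o_p(1),\qquad \pi(y,u\mid\xi):=\theta_u^{-1}\,\phi_1(u;1)\,\phi_1\big(Y-y/\theta_u-u;\ c_0/\tau_0^2\big). \tag{A.13}$$
For every $\xi$, the function $\pi$ is a probability density in $(y,u)$.

Note that $dv\,d\zeta=dy\,du/T$. The total variation distance between the law of $\big(\widehat\xi,\sqrt T(\widehat v-v_*),\sqrt T(\widehat\zeta-\zeta_*)\big)$ and the law with density $\phi_N(\xi;1)\pi(y,u\mid\xi)$ is therefore at most
$$\iint E(\pi-\Lambda/T)_+\,dy\,du.$$
On a fixed square, this integral tends to zero by (A.13) and bounded convergence, since $0\le(\pi-\Lambda/T)_+\le\pi\le C$. Outside a large square it is uniformly small, because $Y=O_p(1)$. So the distance tends to zero.

The approximating law does not depend on $c$, and $c-c_0=O_p(T^{-1/2})$. The convergence thus also holds unconditionally. In particular, the preimage exists with probability tending to one, $\widehat v=v_*+O_p(T^{-1/2})$, and the total variation distance between the law of $\widehat\xi$ and $N(0,I_N)$ tends to zero.

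A maximal coupling gives $\xi\sim N(0,I_N)$ with $P(\xi=\widehat\xi)\to1$. The vector $b^\circ$ is a positive multiple of $\widehat\omega$, and $(b^\circ,\widehat z)$ satisfies (2.4). This proves (2.8) with $\tilde\tau=\tau_{\widehat v}$ and $\tilde\ell=\ell_{\widehat v}$.

The first part of (2.9) follows from Lemma A.2(i). On the event in (2.8), subtracting the two versions of (2.4) gives
$$\ell_*\|\widehat z-z_*\|_\infty\le|\tilde\ell-\ell_*|+|\tilde\tau-\tau_*|\,\frac{\|\Sigma^{1/2}\xi\|_\infty}{\sqrt T}+\|\tilde t\,\widehat\omega-b_*\|_\Sigma.$$
We have $\lambda\to0$ because $\|b^0\|_1\ge\sqrt{\theta_u}$, and we have $\log N=o(T)$. Each term is therefore $o_p(T^{-1/2})$, which completes the proof of (2.9). □

The construction gives $\tilde\tau/\tilde\ell=(c+\widehat V)^{1/2}/\widehat\ell$. We record the consequence
$$\big(c\,\widehat a^2+\widehat\omega^\top\widehat\Sigma\widehat\omega\big)^{1/2}=\frac{\tau_0}{1+\theta_u}+o_p(1). \tag{A.14}$$

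### A.2 Proofs of Proposition 1 and Theorems 2 and 3

Write $\nu=\tau\Sigma^{1/2}\xi/\sqrt T$. Relations (A.6)–(A.9) do not use Assumption 4. By (A.6), $\ell z_j$ is $(\tau/\sqrt T)$-Lipschitz in $\xi$, and $b_j$ is $\tau\sqrt{\Omega_{jj}/T}$-Lipschitz. Thus each of the events
$$\ell|z_j-Ez_j|\ge t\tau\sqrt{\frac{2\log N}T},\qquad |b_j-Eb_j|\ge t\tau\sqrt{\frac{2\Omega_{jj}\log N}T} \tag{A.15}$$
has probability at most $2N^{-t^2}$. Taking expectations in (2.4) gives
$$Eb=b^0-\ell\,\Omega Ez. \tag{A.16}$$

*Proof of Proposition 1.* Part (i) follows from $k\log(eN/k)\le N$.

For (ii), choose $\delta$ so that $\ell\ge1.9\,\tau\sqrt{2\log N/T}$ on $\mathcal N$. The event $\|\nu\|_\infty\le1.8\,\tau\sqrt{2\log N/T}$ fails with probability at most $2N^{-2}$. On this event, (A.9) gives $\|b\|_1\le C\|b^0\|_1$, and hence $\xi^\top h\le C\sqrt{\log N}\,\|b^0\|_1$.

For every $\xi$ we have $\|x\|\le\|x^0+\tau\xi/\sqrt T\|$, so $E(\xi^\top h)^2\le CN^2$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(1)$ to $E\,\xi^\top h$. Now (A.8) gives $Ek\le C\sqrt{T\log N}\,\|b^0\|_1$, which implies (2.6).

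For (iii), choose $\delta$ and a constant $t_0<1$ so that $\tau\sqrt{2\log N/T}\le t_0\ell$ on $\mathcal N$. Let $\Delta=b-b^0$. Since $z_j\Delta_j=|\Delta_j|$ for $j\notin S$,
$$\Delta^\top\Sigma\Delta=\Delta^\top(\nu-\ell z)\le\Xi\,\|\Delta\|,\qquad \Xi=\ell\sqrt s+\|\nu_S\|+\Big(\sum_j(|\nu_j|-\ell)_+^2\Big)^{1/2}.$$
Normal tail bounds give $E\sum_j(|\nu_j|-\ell)_+^2\le C/T$. Also $E\|\nu_S\|^2\le Cs/T$ and $\ell\sqrt T\to\infty$. Hence $E\Xi\le(1+o(1))\ell\sqrt s$, uniformly on $\mathcal N$.

The Kantorovich inequality states that $\|\Delta\|\|\Sigma\Delta\|\le\frac{\kappa+1}{2\sqrt\kappa}\Delta^\top\Sigma\Delta$. It yields $\|\Sigma\Delta\|\le\frac{\kappa+1}{2\sqrt\kappa}\Xi$. We also have $\|\Delta\|\le\|\Omega\|\Xi$. By (A.16),
$$\|Ez\|^2\le(1+o(1))\frac{(\kappa+1)^2}{4\kappa}\,s,\qquad \|\Omega Ez\|\le(1+o(1))\sqrt s\,\|\Omega\|. \tag{A.17}$$
By (A.15) with $t=1$, an index with $|Ez_j|\le1-t_0$ is selected with probability at most $2/N$. Therefore $Ek\le\|Ez\|^2/(1-t_0)^2+2\le C\kappa s$, which implies (2.6). □

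*Proof of Theorem 2.* Apply (A.15) at $(\tau_*,\ell_*)$ with $t=1+\epsilon/2$, take a union bound over $j$, and use (2.9) and (A.16). With probability tending to one, for all $j$,
$$|\widehat z_j-\bar z_j|<(1+\epsilon)\frac{\lambda_c}\lambda,\qquad \Big|\frac{\tilde t\,\widehat\omega_j}{1+\theta_u}-\omega^0_j+\frac{\ell_*}{\ell_0}\lambda(\Omega\bar z)_j\Big|<(1+\epsilon)\lambda_c\sqrt{\Omega_{jj}}.$$
The first inequality gives $|\widehat z_j|<1$, and hence $\widehat\omega_j=0$, outside $S_1$. Since $\ell_*/\ell_0\to1$, the second gives the correct signs on $S$ under the stated signal condition. □

*Proof of Theorem 3.* Theorem 2 applies by Proposition 1(iii). Definition (2.10) gives
$$|S_1|\big(1-(1+\epsilon)\lambda_c/\lambda\big)^2\le\|\bar z\|^2,$$
so (2.11) follows from (A.17). Moreover, (A.17) and $\|\bar z\|_\infty\le1$ give $|(\Omega\bar z)_j|\le(1+o(1))\varrho_j$ uniformly in $j$. For large $T$, (2.12) therefore implies the signal condition of Theorem 2. □

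### A.3 Proofs of Corollaries 1 and 2

Let $D\supset S$ be nonrandom with $|D|=o(T)$. Let $(\omega^D,z^D,a^D)$ be the counterparts of $(\widehat\omega,\widehat z,\widehat a)$ when only the portfolios in $D$ are used. This submodel has the same loadings and the same $\theta_u$. By Proposition 1(i), Theorem 1 applies to it.

By uniqueness, $\widehat S\subset D$ holds almost surely if and only if the vector
$$g^D=a^D\widehat\alpha_{D^c}-\widehat\Sigma_{D^cD}\,\omega^D$$
satisfies $\|g^D\|_\infty\le\lambda$. In that case the two fits coincide.

The residual $U_{t,D^c}-\Gamma_DU_{t,D}$ is independent of $(f_t,U_{t,D})$. It has mean zero and covariance matrix $\Sigma'=\Sigma_{D^cD^c}-\Gamma_D\Sigma_{DD^c}$. Given the factors and the returns in $D$, it follows that
$$g^D\sim N\big(\lambda\Gamma_Dz^D,\ \sigma_D^2\Sigma'/T\big),\qquad \sigma_D^2=c\,(a^D)^2+(\omega^D)^\top\widehat\Sigma_{DD}\,\omega^D. \tag{A.18}$$
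By (A.14), $\sigma_D\sqrt{2\log N/T}=(1+o_p(1))\lambda_c$.

*Proof of Corollary 1.* By (2.8) and (2.4) in the submodel, with probability tending to one,
$$\tilde t\,\omega^D=b^0_D-\tilde\ell\,\Sigma_{DD}^{-1}z^D+\tilde\tau\,\Sigma_{DD}^{-1/2}\xi/\sqrt T.$$
A union bound and the signal condition show that all signs on $S$ are correct with probability tending to one. Then (2.13) gives $\|\Gamma_Dz^D\|_\infty\le1-\eta$. By (A.18), with probability tending to one,
$$\|g^D\|_\infty\le(1-\eta)\lambda+(1+\epsilon)\lambda_c\le\lambda.\qquad\square$$

*Proof of Corollary 2.* The left side of the claimed inequality equals $\min_t\|t\check b-b^0\|_\Sigma^2$, which gives the inequality.

Put $D=S_1$. This set is nonrandom and $|D|=O(\kappa s)=o(T)$. With probability tending to one, $S\subset\widehat S\subset D$ and $\widehat\Sigma_{DD}\succeq\Sigma_{DD}/2$. On this event, the normal equations for $\Delta=\check b-b^0$ give
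$$\tfrac12\|\Delta\|_\Sigma^2\le\Delta^\top\widehat\Sigma\Delta=\Delta^\top(\widehat\alpha-\widehat\Sigma b^0)\le\|\Delta\|_\Sigma\,\big\|\Sigma_{DD}^{-1/2}(\widehat\alpha-\widehat\Sigma b^0)_D\big\|.$$
By the normal and Wishart moments in Step 1, the square of the last norm has conditional mean at most $C(c+\theta_u)|D|/T$. □

### A.4 Proof of Proposition 2

(i) A centered Gaussian vector is at least as likely to lie in a symmetric convex set as any of its translates (Anderson, 1955). With (A.18), this gives
$$P(\widehat S\subset D)\le P(\|G\|_\infty\le t)+o(1),\qquad G\sim N(0,\Sigma'),\quad t=(1-\epsilon/2)\sqrt{2\log N}.$$
The positive semidefinite matrix $\Sigma_{D^cD^c}-\Sigma'$ has rank at most $|D|$ and norm at most $\|\Sigma\|$, so its trace is $o(N)$. At least $N/2$ coordinates of $G$ therefore have variance $1-o(1)$.

Let $F=\big(\sum_j(|G_j|-t)_+^2\big)^{1/2}$. Then $EF^2\ge\sum_jP(|G_j|>t+1)\to\infty$, while $\operatorname{Var}F\le\|\Sigma\|$ by the Poincaré inequality. Hence $P(F=0)\le\operatorname{Var}F/EF^2\to0$.

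(ii) Let $s\to\infty$, $\lambda/\lambda_c\to\infty$ and $\lambda\sqrt s\to0$. Choose a set $S'$ disjoint from $S$, of size $s'=\lfloor(1-\epsilon)s(\kappa-1)^2/(4\kappa)\rfloor$. Put $J=S\cup S'$ and
$$q=\frac{\sqrt{\kappa/s}\;1_S-1_{S'}/\sqrt{s'}}{\sqrt{\kappa+1}},\qquad \Sigma=I-(1-1/\kappa)qq^\top,\qquad b^0=1_S/\sqrt s.$$
Then $\Omega=I+(\kappa-1)qq^\top$ has rows of bounded $\ell_1$ norm, and all conditions of Theorem 3 hold. For $j\in S'$,
$$(\Omega1_J)_j=\frac{2\kappa-(\kappa-1)\sqrt{\kappa s/s'}}{\kappa+1},$$
which is negative and bounded away from zero.

Consider the vector equal to $b^0-\tilde\ell\,\Omega1_J+\tilde\tau\,\Omega^{1/2}\xi/\sqrt T$ on $J$ and zero elsewhere. All noise terms are uniformly $O_p(\lambda_c)=o_p(\lambda)$, and $\Sigma_{J^cJ}=0$. With probability tending to one, this vector is positive on $J$ and satisfies (2.4). By (2.8), $\widehat S=J$ with probability tending to one. The claim follows from $1+(\kappa-1)^2/(4\kappa)=(\kappa+1)^2/(4\kappa)$.

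(iii) The hypothesis implies that $\Omega e_j$ is supported on $S$. If all signs on $S$ are correct, then $\operatorname{sign}(b^0_j)(\Omega\widehat z)_j=\|\Omega e_j\|_1\ge\varrho_j$. On that event, (2.8) and (2.4) give
$$\frac{\operatorname{sign}(b^0_j)\,\tilde t\,\widehat\omega_j}{1+\theta_u}=|\omega^0_j|-(1+o_p(1))\lambda\|\Omega e_j\|_1+O_p\big(\sqrt{\Omega_{jj}/T}\big).$$
We have $1\le\Omega_{jj}\le\|\Omega e_j\|_1$ and $\lambda\sqrt T\to\infty$, so the right side is negative with probability tending to one. A correct sign would make the left side positive. □
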